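# Global Convergence of Lloyd's Algorithm from $k$-means++ Seeds in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical guarantees for Lloyd's algorithm assume a good initialization. In dimension $d$, the seeds used in practice are nearly uninformative unless the separation $\Delta$ between clusters grows like a power of $d$. We show that Lloyd's iterations repair such seeds by themselves. For two spherical Gaussians and $n\ge d\,\mathrm{polylog}(d)$ observations, one run from $k$-means++ seeds reaches the optimal misclustering rate in $O(\log n)$ iterations with high probability. With equal weights, this holds at every fixed $\Delta>0$. For $K$ clusters with well-conditioned means, a separation independent of $d$ suffices, given $d^{1+\gamma}$ observations for any fixed $\gamma>0$ and $d^{O(1/\log\Delta)}$ restarts. The two-cluster sample size is optimal up to logarithmic factors: when $n\log n\ll d$, the separation that the algorithm needs is of exact order $\min\{d^{1/4},d^{3/8}n^{-1/4}\}$. The algorithm is unmodified and uses the same data at every iteration.

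## 1 Introduction

The usual way to fit $k$-means is to choose seeds among the data points, uniformly or by $k$-means++ (Arthur and Vassilvitskii, 2007), and then run the iterations of Lloyd (1982). The statistical theory of this procedure is largely local. Lu and Zhou (2016) and Gao and Zhang (2022) proved that the iterations reach the minimax misclustering exponent once they start near the truth. Shen, Patel, Bhamidi, Pipiras and Liu (2023) extended the local analysis to perturbed samples. A suitable start is usually obtained from a separate spectral method (Kumar and Kannan, 2010; Löffler, Zhang and Zhou, 2021).

Guarantees for seeds drawn from the data need much more separation. Measure $\Delta$ in noise standard deviations. The $k$-means++ theorem of Shen et al. treats two clusters with $\Delta\gtrsim\sqrt d$, and the condition of Ostrovsky et al. (2012) imposes the same order on Gaussian data. Dasgupta and Schulman (2007) reach $d^{1/4}$ with a variant of EM. Below $d^{1/4}$, the first assignment is asymptotically independent of the truth, so no local theorem applies. Whether the iterations recover is a real question: Lederman et al. (2026) exhibit a high-dimensional regime in which they do not move at all. Zhang et al. (2026) study the related question of dimension-dependent separation for gradient EM.

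Global results are known for other iterations. Chaudhuri, Dasgupta and Vattani (2009) analyzed a symmetrized 2-means that draws fresh samples in each round. EM for a symmetric pair of Gaussians converges globally (Xu, Hsu and Maleki, 2016; Daskalakis, Tzamos and Zampetakis, 2017). Wu and Zhou (2021) proved this from a random start with a single sample of nearly linear size, using auxiliary trajectories in the manner of Chen et al. (2019). Such arguments rely on a smooth update. Lloyd's update is discontinuous, and one changed label can set off many others. Uniform convergence avoids this difficulty, but its error $\sqrt{d/n}$ exceeds the initial signal $d^{-1/2}$ unless $n\gg d^2$.

### 1.1 Informal description of our results

To our knowledge, the following are the first guarantees for unmodified Lloyd's algorithm from standard seeds at a separation that does not grow with the dimension.

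**(a) Two clusters.** If $n\ge d\,\mathrm{polylog}(d)$, one run succeeds with high probability. With equal weights, its error converges to the Bayes error at every fixed separation. With arbitrary weights, it attains the minimax exponent as the separation grows.

**(b) Any fixed number of clusters.** Above a constant separation, one run succeeds with probability at least $c\,d^{-C/\log\Delta}$. Keeping the restart with the lowest cost then succeeds with high probability.

**(c) A sharp limit.** If $n\log n\ll d$, the two-cluster threshold is $\min\{d^{1/4},d^{3/8}n^{-1/4}\}$. The required separation therefore jumps from a constant to about $d^{1/8}$ as $n$ falls below $d$.

**(d) Cluster significance testing.** SigClust, computed from $k$-means++ and Lloyd's algorithm, detects two balanced clusters at every fixed separation in the regime of (a).

### 1.2 Organization of the paper

Section 2 describes the model, Section 3 states the main results, and Section 4 gives two applications. Section 5 outlines the argument. All proofs are in Appendices A–C.

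### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_S$ for the projection onto a subspace $S$. The standard normal density and distribution function are $\phi$ and $\Phi$. Sample and population averages are $P_n$ and $P$. A *contrast* is a vector in $\mathbb R^K$ whose entries sum to zero. "With high probability" (w.h.p.) means with probability $1-o(1)$. Positive constants $c,C$ may change from line to line.

## 2 Clustering Model

### 2.1 The $k$-means objective and Lloyd's algorithm

The *cost* of a labeling of $y_1,\dots,y_n\in\mathbb R^d$ is its within-cell sum of squares. From seeds $c_1^{(0)},\dots,c_K^{(0)}$, Lloyd's algorithm computes
$$\hat z_i^{(s)}=\arg\min_j\|y_i-c_j^{(s)}\|,\qquad c_j^{(s+1)}=\text{mean of }\{y_i:\hat z_i^{(s)}=j\},\qquad s\ge0.$$
Ties go to the smallest index, and an empty cell keeps its center. The cost never increases.

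### 2.2 Gaussian mixture models

We observe $y_i=\mu_{z_i}+w_i$. The labels $z_i$ are i.i.d. with positive probabilities $p_1,\dots,p_K$, and the $w_i$ are i.i.d. $N(0,I_d)$, independent of the labels. The algorithm commutes with scaling and translation. Hence unit variance is no restriction, and we assume $\sum_kp_k\mu_k=0$. Let $W$ be the matrix with rows $w_i$, and let $S$ be the span of the means.

### 2.3 Seeding

*Uniform seeding* picks $K$ distinct observations at random. *$k$-means++* picks the first seed uniformly, and each later seed with probability proportional to its squared distance from the nearest earlier seed. Theorems 3.1–3.3 and both corollaries hold for either method.

## 3 Main Results

### 3.1 Setup and error metrics

We let $d,n\to\infty$ with $K$ and $p$ fixed. The means may depend on $d$. Put
$$\Delta=\min_{k\ne l}\|\mu_k-\mu_l\|,\qquad D=1+\max_{k,l}\|\mu_k-\mu_l\|,\qquad\rho=\sqrt{d/n}.$$
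The misclustering rate is $A_s=\min_\pi n^{-1}\#\{i:\hat z_i^{(s)}\ne\pi(z_i)\}$, where $\pi$ ranges over permutations. Our basic sample size condition is
$$n\ge d(\log d)^{C_0},\tag{3.1}$$
where $C_0$ is a sufficiently large absolute constant.

### 3.2 Misclustering guarantees for two clusters

**Theorem 3.1 (Global convergence).** *Let $K=2$ and assume (3.1).*

*(a) Suppose $p_1=p_2$ and $\Delta\ge\Delta_0$, where $\Delta_0>0$ is any constant. For some $C=C(\Delta_0)$,*
$$\sup_{s\ge C\log n}|A_s-\Phi(-\Delta/2)|\to0\quad\text{in probability}.$$

*(b) For arbitrary weights and every $\epsilon\in(0,1)$, there are constants $\Delta_0,C$ such that, if $\Delta\ge\Delta_0$, then w.h.p.*
$$A_s\le\exp\{-(1-\epsilon)\Delta^2/8\}\quad\text{for all }s\ge C\log n.\tag{3.2}$$

**Remark 3.1 (Optimality).** The limit in (a) is the error of the Bayes classifier, which knows the means. The exponent $\Delta^2/8$ in (b) is minimax (Lu and Zhou, 2016). Part (b) gives exact recovery whenever $\liminf\Delta^2/\log n>8$, the sharp threshold in this regime (Ndaoud, 2022).

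### 3.3 Misclustering guarantees for $K$ clusters

We say that the means are *$\kappa$-conditioned* if $\Sigma_\mu=\sum_kp_k\mu_k\mu_k^\top$ has $K-1$ nonzero eigenvalues whose ratios are at most $\kappa$.

**Theorem 3.2 (Success probability of one run).** *Fix $K,p,\kappa$ and $\gamma,\epsilon\in(0,1)$. There are constants $\Delta_0,c,C_1$ with the following property. Suppose that the means are $\kappa$-conditioned, $\Delta\ge\Delta_0$ and $n\ge d^{1+\gamma}$. Then, w.h.p. over the data, (3.2) holds with probability at least $c\,d^{-C_1/\log\Delta}$ over the seeds.*

**Remark 3.2 (Interpretation).** For any $\delta>0$, a large constant separation makes this probability at least $d^{-\delta}$. A separation $d^\delta$ keeps it bounded away from zero. Some restarts are to be expected when $K\ge3$, because the objective has bad local minima; see Jin et al. (2016) for the same phenomenon in EM.

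### 3.4 The threshold when the dimension exceeds the sample size

**Theorem 3.3 (Sharp separation).** *Let $K=2$, $p_1=p_2$ and $d/(n\log n)\to\infty$. Put $\Delta_*=\min\{d^{1/4},d^{3/8}n^{-1/4}\}$.*

*(a) If $\Delta/\Delta_*\to0$, then w.h.p. no observation other than a seed ever changes its label. Moreover, $\sup_s|A_s-1/2|\to0$ in probability.*

*(b) If $\Delta/\Delta_*\to\infty$, then $\liminf\mathbb P(\sup_{s\ge1}A_s\le\eta)\ge1/2$ for every $\eta>0$.*

**Remark 3.3 (When an embedding is needed).** In this regime a spectral method succeeds once $\Delta\gg(d/n)^{1/4}$ (Ndaoud, 2022). Thus spectral preprocessing is unnecessary for two clusters under (3.1), but improves the separation by a polynomial factor when $n\log n\ll d$.

### 3.5 Comparison with the population update

Theorems 3.1 and 3.2 rest on the following estimate. Take $y_1,\dots,y_K$ as the seeds and condition on them. Let $N$ be the span of the vectors $\Pi_{S^\perp}(y_j-y_1)$, $j\le K$, and let $N'=(S\oplus N)^\perp$. In the decomposition $S\oplus N\oplus N'$, write observations as $(\xi,\zeta,u)$ and centers as $(a,b,v)$.

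Step $s$ assigns $y$ to the largest of the *scores* $\langle y,c_j^{(s)}\rangle-\theta_j^{(s)}$, where $\theta_j^{(s)}=\|c_j^{(s)}\|^2/2$. For $s=0$ we use instead the equivalent scores given by
$$c_j^{(0)}=d^{-1/2}\Big(y_j-\frac1K\sum_{l\le K}y_l\Big),\qquad\theta_j^{(0)}=\frac{\|y_j\|^2}{2\sqrt d},$$
so that $v_j^{(0)}=0$. The size of the signal in the scores is measured by
$$\alpha_s=D\max_j\|a_j^{(s)}\|,\qquad\bar\alpha_t=\max_{s\le t}\alpha_s.$$
Call step $s$ *$B$-regular* if $\alpha_s\le B$, all $|\theta_j^{(s)}-\theta_l^{(s)}|\le B$, and $B^{-1}\le\|\sum_j\chi_jb_j^{(s)}\|\le B$ for every unit contrast $\chi$. Let $\bar c_j^{(s)}$ be the population mean of cell $j$ at step $s$.

**Theorem 3.4 (Relative accuracy in the signal).** *Fix $B$ and assume (3.1). Suppose that each seed has $\|\xi\|\le BD$ and $\|(\zeta,u)\|\le B\sqrt d$. The following holds with conditional probability $1-o(1)$, uniformly in the seeds and means. For every $t\le(\log d)^2$ such that steps $0,\dots,t$ are $B$-regular, and every $j$,*
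$$\|v_j^{(t+1)}\|\le\rho^{1/4},\qquad\|\Pi_{S^\perp}(c_j^{(t+1)}-\bar c_j^{(t)})\|\le\rho^{1/4},\tag{3.3}$$
$$\|\Pi_S(c_j^{(t+1)}-\bar c_j^{(t)})\|\le\rho^{1/4}D\,(\bar\alpha_t+d^{-1/2}).\tag{3.4}$$

The error in (3.4) is small *relative to the current signal*, even when that signal is far below $\rho$.

**Remark 3.4 (Scope).** Our results concern spherical Gaussian noise and do not cover the adversarial perturbations of Shen et al. We do not settle the polylogarithmic window around $n=d$, or whether the probability in Theorem 3.2 can be made independent of $d$ at fixed $\Delta$. We have not tried to make $C_0$ small.

## 4 Applications

### 4.1 Restarted $k$-means

**Corollary 4.1.** *In the setting of Theorem 3.2, with $\Delta_0$ and $C$ large enough, make $m$ independent runs of $\lceil C\log n\rceil$ iterations. Keep the labeling with the lowest cost and iterate $\lceil C\log n\rceil$ more times. If $m\,d^{-C_1/\log\Delta}\to\infty$, then w.h.p. the final misclustering rate is at most $\exp\{-(1-\epsilon)\Delta^2/8\}$.*

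### 4.2 Testing the significance of clustering

SigClust (Liu et al., 2008) uses the cluster index $\mathrm{CI}$, the cost of a two-cell labeling divided by the total sum of squares. We consider the version based on the sample covariance $\hat\Sigma$. Its $p$-value is the conditional probability that $n$ points drawn from $N(0,\hat\Sigma)$, once clustered, have index at most $\mathrm{CI}$. Shen et al. prove consistency in fixed dimension, given a large separation and a good initialization. For Gaussian mixtures, none of these three conditions is needed.

**Corollary 4.2.** *Let $K=2$ and $p_1=p_2$, fix any $\Delta>0$, and assume (3.1). Compute $\mathrm{CI}$ from one run of at least $C(\Delta)\log n$ iterations. Then the $p$-value tends to zero in probability, however the simulated samples are clustered.*

## 5 Proof roadmap and technical challenges

### 5.1 Overview of the proof strategy

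While the signal is small, the population update acts on it like a step of the power method. For symmetrized 2-means, this growth was identified by Chaudhuri et al. (2009). Theorem 3.4 transfers the growth to the sample. After $O(\log d)$ steps the signal is large enough for uniform convergence and a local argument to finish the proof.

Theorem 3.4 is proved in three stages.

**Step 1: Reduction to one observation.** We apply Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), which Li, Fan and Wei (2023) used for randomly initialized approximate message passing. Each score becomes a linear function of i.i.d. variables plus a *memory term* that depends on the observation's own earlier labels.

**Step 2: The boundaries keep moving.** Sampling noise tilts the decision boundaries by order $\rho$ at every step, and the tilts do not cancel. This makes the successive cell indicators quantitatively linearly independent.

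**Step 3: New randomness dominates memory.** Up to logarithmic factors, Step 2 shows that each iteration exposes new Gaussian noise of size at least $\rho^{3/2}$, while the memory is at most $\rho^{11/6}$. The memory therefore changes the response to a small signal only by a relative amount $\rho^{1/3}$.

### 5.2 Technical challenges

**(i) Discontinuous updates.** A signal of size $d^{-1/2}$ affects only the points within about $d^{-1/2}$ of a boundary. Uniform bounds cannot resolve so thin a slab. The new noise in Step 3 supplies the smoothness that the algorithm lacks.

**(ii) Self-reinforcement.** Each observation pulls its own centroid toward itself. Unlike approximate message passing, Lloyd's algorithm does not correct for this effect. Theorem 3.3 shows that it eventually freezes the iterations, so it must be compared with the other scales in the problem.

## Appendix A. Proof of Theorem 3.4

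### A.1 Technical lemmas

**Lemma A.1 (Uniform convergence).** *Suppose $\rho\to0$ and put $\rho_1=\rho\log(1/\rho)$. W.h.p., $\|W\|\le2\sqrt n$ and, for every $k$ and every intersection $E$ of at most $K$ half-spaces,*
$$|(P_n-P)\mathbf 1\{y\in E,z=k\}|+\|(P_n-P)(w\mathbf 1\{y\in E\})\|\le\rho_1.$$

*Proof.* The bound on $\|W\|$ is standard, as is $\mathbb E\|W\|\le\sqrt n+\sqrt d$. Symmetrize and condition on the data. By Sauer's lemma, the sets $E$ cut out at most $(en/(d+1))^{K(d+1)}$ subsets of the sample. Compute the norm, up to a factor of two, on a net of $5^d$ directions. Each resulting Rademacher sum is sub-Gaussian with variance proxy at most $\max(n,\|W\|^2)$. The expected supremum is thus $O(\rho\sqrt{\log(1/\rho)})$, and Markov's inequality applies. ∎

The next lemma combines the VC bound of Goldberg and Jerrum (1995) with van der Vaart and Wellner (1996, Theorems 2.6.4 and 2.14.1).

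**Lemma A.2 (Sets with few parameters).** *Consider a family of sets indexed by at most $m$ real parameters, for which membership can be decided with at most $m$ arithmetic operations and comparisons. Its VC dimension is $O(m^2)$. Consequently, for any square-integrable function $X$ of an observation,*
$$\mathbb E\sup_E|(P_n-P)(X\mathbf 1_E)|\le Cm\,(\mathbb EX^2/n)^{1/2}.$$

**Lemma A.3 (Small memory).** *Let $\mathcal G_0,\dots,\mathcal G_t$ be jointly Gaussian vectors in $\mathbb R^K$, with arbitrary means. Assume that:*

- *every difference of two coordinates of $\mathcal G_s$ has variance at least $c_0$;*
- *for $s\ge1$, the covariance of $\mathcal G_s$ given $\mathcal G_0,\dots,\mathcal G_{s-1}$ is at least $\sigma^2I$ on contrasts, where $\sigma^2\le c_0/4$.*

*Let $O_s:[K]^s\to[-\beta,\beta]^K$, with $O_0=0$ and $\beta\le\sigma$. For deterministic shifts $\omega=(\omega_0,\dots,\omega_t)$, define*
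$$\ell_s=\arg\max\{\mathcal G_s+\omega_s+O_s(\ell_0,\dots,\ell_{s-1})\},$$
$$\pi(\omega)=\mathbb P(\ell_t=j)-\mathbb P(\arg\max\{\mathcal G_t+\omega_t\}=j).$$
*Then $|\pi(\omega)-\pi(0)|\le C(t+1)(\beta/\sigma)\|\omega\|_\infty$, where $C=C(K,c_0)$.*

*Proof.* The case $t=0$ is trivial. For each fixed $s\ge1$ we may write $\mathcal G_s=H+\sigma\mathcal N$, up to a multiple of the all-ones vector. Here $\mathcal N\sim N(0,I_K)$ is independent of $(H,\mathcal G_0,\dots,\mathcal G_{s-1})$. The differences $H_j-H_l$ have bounded densities, so
$$\sup_x\mathbb E\exp\{-c(H_j-H_l-x)^2/\sigma^2\}\le C\sigma.\tag{A.1}$$

Given $H$ and the past, a difference of two scores including memory is Gaussian. Its variance is $2\sigma^2$, and for $\omega=0$ its mean is within $2\sigma$ of $H_j-H_l$. By (A.1), its unconditional density is bounded. The same is true at $s=0$.

Run the processes with shifts $\omega$ and $0$ on the same Gaussian vectors. At their first disagreement, some score difference of the unshifted process is at most $2\|\omega\|_\infty$ in absolute value. Hence they disagree before time $t$ with probability at most $Ct\|\omega\|_\infty$.

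Now use the decomposition at time $t$, and put $\Psi(h)=\mathbb P(\arg\max\{h+\sigma\mathcal N\}=j)$. Differentiate the Gaussian density, subtract the constant $\mathbf 1\{\arg\max h=j\}$ from the integrand, and apply Cauchy–Schwarz. This gives
$$\|\nabla\Psi\|\le C/\sigma,\qquad\|\nabla^2\Psi(h)\|\le C\sigma^{-2}\sum_{k\ne l}\exp\{-c(h_k-h_l)^2/\sigma^2\}.$$
Let $o$ and $o'$ be the memory vectors at time $t$ for shifts $0$ and $\omega$. Then
$$\begin{aligned}\pi(\omega)-\pi(0)={}&\mathbb E[\Psi(H+\omega_t+o')-\Psi(H+\omega_t+o)]\\&+\mathbb E[\Psi(H+\omega_t+o)-\Psi(H+\omega_t)-\Psi(H+o)+\Psi(H)].\end{aligned}$$
The first term is at most $C\beta/\sigma$ times the disagreement probability. The second equals
$$\int_0^1\!\!\int_0^1\mathbb E\big[\omega_t^\top\nabla^2\Psi(H+x\omega_t+x'o)\,o\big]\,dx\,dx'.$$
Since $\|o\|_\infty\le\beta\le\sigma$, (A.1) bounds it by $C\|\omega\|_\infty\beta/\sigma$. ∎

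### A.2 Main proof of Theorem 3.4

Let $T=\lfloor(\log d)^2\rfloor$. Constants may depend on $B$ and $K$. We write $\Lambda$ for a power of $\log d$ with an absolute exponent, which may increase finitely many times. We choose $C_0$ last, so that $\Lambda\rho^{1/12}\to0$. Fix $t\le T$ such that steps $0,\dots,t$ are regular. The high-probability events below do not depend on $t$.

**Step 1: Coarse bounds.** For $s\le t$, define a linear map $\Gamma_s:N\to N'$ by
$$\Gamma_s\sum_j\chi_jb_j^{(s)}=\sum_j\chi_jv_j^{(s)}\qquad\text{for contrasts }\chi.$$
Thus $\Gamma_0=0$. Suppose $\|\Gamma_s\|\le1$, and consider a new observation. Given $\xi$, its score contrasts are Gaussian with covariance between $cI$ and $CI$. Their mean is bounded when $\|\xi\|\le CD$. Hence every cell has probability at least $c$.

The cell depends on $(\zeta,u)$ only through its projection onto the graph of $\Gamma_s$. Therefore $\Pi_{S^\perp}\bar c_j^{(s)}$ lies on that graph, and it has bounded norm. Apply Lemma A.1 to the non-seed points. The seeds change a centroid by $O(D/n)$ in $S$ and by $O(\sqrt d/n)$ in $S^\perp$. It follows that $c_j^{(s+1)}-\bar c_j^{(s)}$ is $O(D\rho_1)$ in $S$ and $O(\rho_1)$ in $S^\perp$. In particular,
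$$v_j^{(s+1)}=\Gamma_sb_j^{(s+1)}+O(\rho_1).$$
By induction,
$$\|\Gamma_s\|+\max_j\|v_j^{(s+1)}\|\le C(s+1)\rho_1,\qquad s\le t.\tag{A.2}$$
This proves (3.3).

If $n>d^{5/2}$, then $\rho^{2/3}\le d^{-1/2}$, and the bound $O(D\rho_1)$ also proves (3.4). From now on assume $n\le d^{5/2}$. Then
$$\rho\ge d^{-3/4},\qquad n^{-1/2}\le\rho^{5/3},\qquad\rho_1\le\Lambda\rho.$$

**Step 2: Gaussian conditioning.** Let $U$ and $Z$ be the matrices with rows $u_i$ and $\zeta_i$, $i>K$. The seeds share one $N'$-component; let $q_0$ be a unit vector of which it is a multiple. Let $\mathcal F_s\subset\mathbb R^{n-K}$ be the span of the cell indicators at steps $0,\dots,s$, with $\mathcal F_{-1}=\{0\}$. Put $\mathcal Q_s=\mathrm{span}(q_0,U^\top\mathcal F_s)$. Then $v_j^{(s)}\in\mathcal Q_{s-1}$.

We build orthonormal bases $\mathbf P$ and $\mathbf Q$ of these spaces while revealing $U^\top\mathbf P$ and $U\mathbf Q$. Condition on all $(\xi_i,\zeta_i)$ and first reveal $Uq_0$. At every stage, $(I-\mathbf P\mathbf P^\top)U(I-\mathbf Q\mathbf Q^\top)$ is conditionally standard Gaussian on the complementary subspaces. This follows inductively from the independence of orthogonal Gaussian components.

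At stage $s=0,\dots,T$, the labels $\hat z^{(s)}$ are determined by what has been revealed. Let $\mathbf P_s$ be an orthonormal basis of $\mathcal F_s\ominus\mathcal F_{s-1}$, and append it to $\mathbf P$. It has at most $K$ columns, possibly none. Then proceed as follows.

1. Reveal $(I-\mathbf Q\mathbf Q^\top)U^\top\mathbf P_s$. Write its polar decomposition as $\mathbf Q_sR_s$, and append $\mathbf Q_s$ to $\mathbf Q$.
2. Reveal $(I-\mathbf P\mathbf P^\top)U\mathbf Q_s$. Add $\mathbf PH_s$, with $H_s$ an independent standard Gaussian matrix, to obtain a matrix $G_s$ that is conditionally standard Gaussian.

This gives
$$U\mathbf Q_s=G_s+\mathbf P_sR_s-\mathbf PH_s,\qquad\mathbf Q_s^\top U^\top f=R_s\mathbf P_s^\top f\quad(f\in\mathcal F_s),\tag{A.3}$$
where $\mathbf P$ here includes only the blocks up to $s$. By Gaussian singular value bounds, w.h.p. $\|R_s-\sqrt d\,I\|+\|H_s\|\le\Lambda$ for all $s\le T$. Collecting $Uq_0$ and the $G_s$ into a matrix $G$, we obtain
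$$U\mathbf Q=G+\mathbf PR,\qquad\|RR^\top-dI\|\le\Lambda\sqrt d.\tag{A.4}$$

Extend $G$ by independent Gaussian columns to the deterministic width $1+K(T+1)$, and call its rows $g_i$. Each column is standard Gaussian given the earlier ones, so the vectors $Y_i=(\xi_i,\zeta_i,g_i)$ are i.i.d. We identify elements of $\mathcal Q_T$ with their coordinates in $\mathbf Q$, padded with zeros. The score of observation $i>K$ is then
$$\langle\xi_i,a_j^{(s)}\rangle+\langle\zeta_i,b_j^{(s)}\rangle+\langle g_i,v_j^{(s)}\rangle-\theta_j^{(s)}+O_j^{(s)}(i),\tag{A.5}$$
where $O_j^{(s)}=\mathbf PRv_j^{(s)}$. By (A.3), $O_j^{(s)}\in\mathcal F_{s-1}$.

Call a function of a label history *additive* if it has the form $\sum_sF_s(\ell_s)$. Each memory term $O_j^{(s)}(i)$ is an additive function of the earlier labels of observation $i$. We call the scores and labels obtained by deleting the memory *ideal*.

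Now let all coefficients in (A.5), including those of the additive functions, vary freely. Lemma A.2 applies with $m\le\Lambda$ to slabs, and to sets defined by thresholding an additive function of the resulting history or its absolute value. Thus w.h.p., for all these sets,
$$|(P_n-P)(X\mathbf 1_E)|\le\Lambda n^{-1/2},\tag{A.6}$$
where $X$ is $1$ or a coordinate of $(\xi/D,\zeta,g)$. Also, w.h.p., $\max_i\|(\zeta_i,g_i)\|\le\Lambda$ and $\|Z\|\le2\sqrt n$.

We fix a sample with these properties. All later probabilities refer to an independent copy $Y$ of $Y_i$, with the coefficients held fixed.

**Step 3: The boundaries keep moving.** By (A.2) and (A.4), $\|O_j^{(s)}\|\le\Lambda\rho^2\sqrt n$. So at most $\Lambda\rho^{4/3}n$ entries of this vector exceed $\rho^{4/3}$ in absolute value. By (A.6), at most $\Lambda\rho^{4/3}n$ observations have two ideal scores within $2\rho^{4/3}$ of each other. Summing over $s\le t$ gives
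$$\#\{i:\text{the actual and ideal histories of }i\text{ differ}\}\le\Lambda\rho^{4/3}n.\tag{A.7}$$

Let $f_j^s\in\mathcal F_s$ be the indicator of cell $j$ at step $s$, divided by the size of that cell. Up to errors $O(\sqrt d/n)$ from the seeds,
$$b_j^{(s+1)}=Z^\top f_j^s,\qquad v_j^{(s+1)}=G^\top f_j^s+R^\top\mathbf P^\top f_j^s.$$
For an ideal cell $E$ at step $s$, we have $\mathbb E[g\mathbf 1_E]=\Gamma_s\mathbb E[\zeta\mathbf 1_E]$, as in Step 1. Hence (A.6) and (A.7) give
$$v_j^{(s+1)}=\Gamma_sb_j^{(s+1)}+R^\top\mathbf P^\top f_j^s+O(\Lambda\rho^{4/3}).$$

Let $x\in N$ be a unit vector and $s<t$. By regularity, $x=\sum_j\chi_jb_j^{(s+1)}$ for a contrast with $\|\chi\|\le B$. Put $f^s[x]=\sum_j\chi_jf_j^s$. Then
$$(\Gamma_{s+1}-\Gamma_s)x=R^\top\mathbf P^\top f^s[x]+O(\Lambda\rho^{4/3}),\qquad Z^\top f^s[x]=x+o(1).\tag{A.8}$$

The second identity prevents cancellation between steps. For $s<s'\le t$, the vector $f=\sum_{s\le r<s'}f^r[x]$ satisfies $\|Z^\top f\|\ge1-o(1)$, so $\|f\|\ge1/(3\sqrt n)$. Since $f\in\mathcal F_T$, (A.4) and (A.8) yield
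$$\|(\Gamma_{s'}-\Gamma_s)x\|\ge\rho/5.\tag{A.9}$$

An ideal score difference at step $s'$ has a $(\zeta,g)$-coefficient $(x',\Gamma_{s'}x')$ with $\|x'\|\ge c$. By (A.9), this vector is at distance at least $c\rho$ from the graph of $\Gamma_s$ whenever $s\ne s'$. Consequently:

$(*)$ *Given $\xi$ and all ideal score differences at one step, every ideal score difference at another step has density at most $C/\rho$.*

**Step 4: Additive functions are controlled by their sample norm.** Let $F=\sum_{s\le t}F_s(\ell_s)$, and put $\|F\|_n^2=n^{-1}\sum_{i>K}F(\hat z_i^{(0)},\dots,\hat z_i^{(t)})^2$. We claim that
$$\max_{s,j,l}|F_s(j)-F_s(l)|+\max_{\ell\in[K]^{t+1}}|F(\ell)|\le\Lambda\rho^{-1/2}\|F\|_n.\tag{A.10}$$

Fix $s$ and $j\ne l$. Put $J=|F_s(j)-F_s(l)|$ and $\delta=\rho/(\log d)^3$. Let $E_0$ be the event that, at step $s$, ideal score $j$ exceeds score $l$ by an amount in $(0,\delta)$, and score $l$ exceeds all remaining scores by at least one. Regularity gives $\mathbb P(E_0)\ge c\delta$.

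Choose a translation of $\zeta$, of length $O(\delta)$, that lowers the difference between scores $j$ and $l$ at step $s$ by $\delta$. It changes every ideal score difference at every step by at most $C_2\delta$. Let $E_1\subset E_0$ require in addition that $\|\zeta\|\le\log d$ and that all score differences at other steps exceed $C_2\delta$ in absolute value. By $(*)$,
$$\mathbb P(E_1)\ge(1-CT\delta/\rho)\,\mathbb P(E_0)-e^{-c(\log d)^2}\ge c\delta.$$

On $E_1$, the translation changes the ideal label at step $s$ from $j$ to $l$ and changes no other label. It alters the density of $Y$ by a factor $1+o(1)$. At one of the two paired points we must have $|F|\ge J/2$. Thus the ideal history satisfies $|F|\ge J/2$ with probability at least $c\delta$.

Since $\Lambda\rho^{4/3}=o(\delta)$, (A.6) and (A.7) give at least $c\delta n$ observations whose actual history satisfies $|F|\ge J/2$. Hence $J^2\le C\|F\|_n^2/\delta$. This bounds the first term of (A.10). For the second, start from an observed history with $|F|\le2\|F\|_n$ and change one label at a time.

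**Step 5: New randomness dominates memory.** Let $1\le s\le t$, let $\chi$ be a unit contrast, and put $f=\sum_j\chi_jf_j^{s-1}$. For any $f'\in\mathcal F_{s-2}$, the vector $f-f'$ is an additive function. Its term at step $s-1$ has a jump of at least $c/n$, because $\chi$ has entries of both signs. By (A.10),
$$\mathrm{dist}(f,\mathcal F_{s-2})\ge\rho^{1/2}/(\Lambda\sqrt n).$$
The second identity in (A.3) now gives
$$\Big\|\mathbf Q_{s-1}^\top\sum_j\chi_jv_j^{(s)}\Big\|\ge\sigma:=\rho^{3/2}/\Lambda.\tag{A.11}$$
The coordinates of $g$ in block $s-1$ do not enter any score before step $s$. So, given $\xi$, the ideal scores satisfy the conditional covariance assumption of Lemma A.3 with this $\sigma$.

Next put $x=b_j^{(s)}-b_1^{(s)}$ and sum (A.8), extended linearly in $x$. By (A.4),
$$O_j^{(s)}-O_1^{(s)}=\mathbf PR\Gamma_sx=d\sum_{r<s}f^r[x]+F,\qquad F\in\mathcal F_{s-1},\quad\|F\|_n\le\Lambda\rho^{7/3}.$$
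The coefficients of $f^r[x]$ are $O(1/n)$, so the first term is at most $\Lambda\rho^2$ on every history. By (A.10), the second is at most $\Lambda\rho^{11/6}$ on every history. After subtracting the common term $O_1^{(s)}$, the memory is therefore bounded by $\beta=\Lambda\rho^{11/6}$. In particular, $\beta/\sigma\le\Lambda\rho^{1/3}\to0$.

**Step 6: Conclusion.** Let $E$ and $E^\circ$ be the events that $Y$ receives label $j$ at step $t$, with and without memory. Given $\xi$, apply Lemma A.3 with the shifts $\omega_s(\xi)=(\langle\xi,a_l^{(s)}\rangle)_l$. They satisfy $\|\omega(\xi)\|_\infty\le\bar\alpha_t\|\xi\|/D$. Because $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le CD^2$,
$$\|\mathbb E[\xi(\mathbf 1_E-\mathbf 1_{E^\circ})]\|=\|\mathbb E[\xi\{\pi(\omega(\xi))-\pi(0)\}]\|\le\Lambda\rho^{1/3}D\bar\alpha_t.$$
The same centering, with the bounded density of ideal score differences, gives $\|\mathbb E[\xi\mathbf 1_{E^\circ}]\|\le CD\alpha_t$.

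By (A.6), the sample average of $\xi\mathbf 1_E$ is within $\Lambda Dn^{-1/2}$ of its expectation, and this error absorbs the contribution of the seeds. By Lemma A.1, the sample mass of the cell is $\mathbb P(E^\circ)+O(\rho_1)$. Finally, $\Pi_S\bar c_j^{(t)}=\mathbb E[\xi\mid E^\circ]$. Dividing, we obtain
$$\|\Pi_S(c_j^{(t+1)}-\bar c_j^{(t)})\|\le\Lambda D(\rho^{1/3}\bar\alpha_t+\rho\,d^{-1/2}),$$
which proves (3.4). ∎

## Appendix B. Proofs of Theorems 3.1–3.3

### B.1 Auxiliary lemmas

**Lemma B.1 (Change of seeding).** *For $K=2$, an event of probability $o(1)$ under uniform seeding has probability $o(1)$ under $k$-means++.*

*Proof.* The likelihood ratio of the seed pair $(i,j)$ is at most $\|y_i-y_j\|^2/\operatorname{tr}\hat\Sigma$. W.h.p. the denominator is at least $c(d+\Delta^2)$. Under uniform seeding, the numerator has second moment at most $C(d+\Delta^2)^2$. Apply Cauchy–Schwarz. ∎

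The next lemma is the local argument of Lu and Zhou (2016), in the form we need.

**Lemma B.2 (Local convergence).** *Assume (3.1) and $D\le C\Delta$, and fix $\epsilon\in(0,1)$. There are $\eta_0,\Delta_0>0$ such that, if $\Delta\ge\Delta_0$, the following holds w.h.p. From every labeling with error at most $\eta_0$, the error is at most $\exp\{-(1-\epsilon)\Delta^2/8\}$ after $\lceil\log_2n\rceil$ or more iterations.*

*Proof.* Let $\bar w_k$ be the average noise in true cluster $k$. Separate the contribution of $w_i$ to this average and use Gaussian tails. Since $d\log n/n\to0$, this gives $\max_k\|\bar w_k\|+\max_{i,k}|\langle w_i,\bar w_k\rangle|=o(1)$ w.h.p.

A labeling with error $A\le\eta_0$ has centroids $c_k=\mu_k+\bar w_k+r_k$, where $\|W\|\le2\sqrt n$ implies $\|r_k\|\le C(\Delta A+\sqrt A)$. A point of cluster $k$ receives label $l$ only if
$$2\langle w_i,c_l-c_k\rangle\ge\|\mu_k-c_l\|^2-\|\mu_k-c_k\|^2\ge(1-\epsilon/8)\|\mu_l-\mu_k\|^2.$$
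The last inequality holds for small $\eta_0$ and large $\Delta_0$. Therefore either
$$2\langle w_i,\mu_l-\mu_k\rangle\ge(1-\epsilon/4)\|\mu_l-\mu_k\|^2\qquad\text{or}\qquad\langle w_i,r_l-r_k\rangle\ge\epsilon\Delta^2/20.$$

Let $A^*$ be the fraction of points satisfying the first inequality for some $l$. It is an average of i.i.d. indicators with mean at most $Ke^{-(1-\epsilon/2)\Delta^2/8}$. Thus w.h.p. $2A^*\le e^{-(1-\epsilon)\Delta^2/8}\le\eta_0$. This follows from the law of large numbers when $\Delta$ is bounded, and from Markov's inequality when $\Delta\to\infty$.

The fraction satisfying the second inequality is at most $C(\Delta^2A^2+A)/(\epsilon^2\Delta^4)\le A/2$. So the next error is at most $A^*+A/2$. After $\lceil\log_2n\rceil$ steps it is below $2A^*+1/n$. Both the error and $2A^*$ are multiples of $1/n$, so the error is at most $2A^*$. ∎

**Lemma B.3 (Cost and error).** *Let $\bar Y$ have rows $\mu_{z_i}$. For a labeling with error $A$, let $\Pi$ be the projection onto vectors constant on its cells, and put $\mathcal E^2=\|(I-\Pi)\bar Y\|_F^2/n$. W.h.p., for all labelings,*
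$$\mathrm{cost}=\|W\|_F^2-\|\Pi W\|_F^2+n\{\mathcal E^2+O(\mathcal E)\},\qquad\mathcal E^2\le D^2A.$$
*Moreover, $A\le9\mathcal E^2/\Delta^2$ whenever $\mathcal E^2\le\Delta^2\min_kp_k/20$.*

*Proof.* Expand $\|(I-\Pi)(\bar Y+W)\|_F^2$ and bound the cross term using $\|W\Pi_S\|_F\le C\sqrt n$. For the bound on $\mathcal E^2$, replace each cell average of $\bar Y$ by the mean matched to that cell.

For the last claim, at most $9n\mathcal E^2/\Delta^2$ rows of $\bar Y$ are at distance $\Delta/3$ or more from their cell average. This is fewer than the size of any cluster. Hence each mean is within $\Delta/3$ of some cell average. This matches cells to clusters bijectively, and all other rows are labeled correctly. ∎

### B.2 Proof of Theorem 3.1

By Lemma B.1 we may use uniform seeding. By passing to subsequences, we may assume that $\Delta$ is bounded or tends to infinity.

**Step 1: The population update.** Write $\mu_1-\mu_2=\Delta e$. Describe the first cell as $\{\langle y,\nu\rangle>h\}$ with $\|\nu\|=1$. Put
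$$x=\langle\nu,e\rangle,\qquad\lambda=\frac{|x|}{\sqrt{1-x^2}},\qquad h_k=h-\langle\mu_k,\nu\rangle,\qquad\bar\phi=\sum_kp_k\phi(h_k).$$
If $P_+$ and $P_-$ are the cell probabilities, the population centroids are $J/P_+$ and $-J/P_-$, where
$$J=\bar\phi\,\nu+p_1p_2\Delta\{\Phi(h_2)-\Phi(h_1)\}\,e,\qquad h_2-h_1=\Delta x.\tag{B.1}$$
The next population hyperplane has
$$\nu'=J/\|J\|,\qquad h'=\tfrac12\|J\|(P_+^{-1}-P_-^{-1}).\tag{B.2}$$

At $x=0$ we have $h'=\psi(h)$, where $\psi(h)$ is the average of the means of a standard normal truncated above and below $h$. Each truncated mean has derivative equal to one minus the truncated variance, which lies in $(0,1)$. Since $\psi(0)=0$, the map $\psi$ is a strict contraction on each interval $[-B,B]$.

**Step 2: The seeds.** The first hyperplane passes through $(y_1+y_2)/2$, and its normal is independent of $w_1+w_2$. Its signed distance from $(\mu_{z_1}+\mu_{z_2})/2$ is therefore $N(0,1/2)$. Given the labels, $\langle y_1-y_2,e\rangle$ is Gaussian with variance two.

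Consequently, with probability arbitrarily close to one for large $B$:

- the hyperplane is within distance $B$ of the segment $[\mu_1,\mu_2]$;
- $\lambda_0\ge1/(B\sqrt d)$ and $\|\Pi_{S^\perp}(y_1-y_2)\|\asymp\sqrt d$;
- the seeds satisfy the norm bounds of Theorem 3.4.

We condition on such seeds and let $B\to\infty$ at the end.

**Step 3: Growth of the signal.** For a small constant $\eta$, let $\tau$ be the first step with $D\lambda_\tau>\eta$. We show by induction that, for $t<\tau$, step $t$ is regular with a fixed constant, $|h^{(t)}|\le B+1$, $\alpha_t\le CD\lambda_t$, and $\lambda_t$ is increasing. This holds at $t=0$.

Suppose it holds through $t$. By (B.1), the $e$-coordinate of $J/\bar\phi$ is
$$x_t\big[1+p_1p_2\Delta^2\{1+O(D\lambda_t)\}\big],$$
which has order $D^2\lambda_t$. The error (3.4) is $o(D^2\lambda_t)$, since $\bar\alpha_t\le CD\lambda_t$ and $d^{-1/2}\le B\lambda_t$. Together with (3.3), this gives
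$$\lambda_{t+1}=(1+p_1p_2\Delta^2)\,\lambda_t\,\{1+O(D\lambda_t)+o(1)\},\qquad\alpha_{t+1}\le CD\lambda_{t+1}.\tag{B.3}$$
If also $t+1<\tau$, then
$$h^{(t+1)}=\psi(h^{(t)})+O(D\lambda_{t+1})+o(1).\tag{B.4}$$
By (B.1) and (3.3), $\|b_1^{(t+1)}-b_2^{(t+1)}\|$ is bounded above and below. For small $\eta$, this completes the induction and gives $\lambda_{t+1}\ge(1+p_1p_2\Delta^2/2)\lambda_t$. Hence $\tau\le C\log d$, which is within the range of Theorem 3.4.

When $\Delta$ is bounded, $\lambda_0=O(d^{-1/2})$, so $\tau\to\infty$. By (B.4), after a fixed number of steps $|h^{(t)}|\le1$ while still $\lambda_t=o(1)$. From then on the population expansions are needed only for $|h|\le1$, and $B$ affects only the $o(1)$ terms. In this case, $\eta$ and the lower bound on the cell masses at step $\tau-1$ can be chosen independently of $B$ and of the upper bound on $\Delta$.

**Step 4: Proof of (b).** The centroid of a cell with at least $cn$ points is a point of $[\mu_1,\mu_2]$ plus a vector of norm at most $2/\sqrt c$. So the hyperplane at step $\tau$ is within a bounded distance of that segment. If $\tau=0$, this was shown in Step 2.

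Also $|h_2-h_1|=\Delta|x_\tau|\ge c\eta$. Therefore both cell probabilities, and $|\Phi(h_2)-\Phi(h_1)|$, are bounded below. By Lemma A.1, the next centroids are $m_1+O(1)$ and $m_2+O(1)$, where $m_1,m_2\in[\mu_1,\mu_2]$ and $\|m_1-m_2\|\ge c\Delta$.

The sample average of the $\mu_{z_i}$ lies between $m_1$ and $m_2$. Their midpoint is thus at distance at least $\Delta\min_kp_k/3$ from both means. For large $\Delta$, the next hyperplane separates the means and is at distance at least $c\Delta$ from each. Lemma A.1 gives $A_{\tau+1}\le\eta_0$, and Lemma B.2 gives (3.2).

Along bounded subsequences, the required $\Delta_0$ does not depend on $B$, by Step 3. When $\Delta\to\infty$, the requirement holds eventually for every $B$. This proves (b).

**Step 5: Proof of (a).** If $\Delta\to\infty$, use (b). Suppose $\Delta$ is bounded. By Lemma A.1, the sample update of $(\nu,h)$ differs from (B.2) by $o(1)$, uniformly for bounded $h$.

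With equal weights, $h'$ is an odd smooth function of $h$. Decreasing $\eta$ if necessary, we obtain $|h^{(t+1)}|\le(1-c)|h^{(t)}|+o(1)$ for $t<\tau$. Since $\tau\to\infty$, it follows that $h^{(\tau)}=o(1)$.

At $h=0$, the population update keeps $h'=0$. The inequality $2\Phi(a)-1\ge2a\phi(a)$ for $a\ge0$, applied in (B.1), shows that $\lambda'\ge(1+\Delta^2/4)\lambda$. By continuity, a fixed number of further sample steps brings $(1/\lambda,h)$ into any given neighborhood of $(0,0)$.

On a small such neighborhood, the population update shrinks both $1/\lambda$ and $|h|$ by a factor at most $1-c$. For $1/\lambda$, this follows from (B.1) and continuity. For $h$, it follows from oddness and the following bound at $(0,0)$, where $\mathcal Z\sim N(0,1)$:
$$\frac{\partial h'}{\partial h}=2\phi(\Delta/2)\,\mathbb E|\Delta/2+\mathcal Z|\le2\phi(\Delta/2)\sqrt{1+\Delta^2/4}\le\sqrt{2/\pi}.$$
Thus, after another $\log d$ steps, $(1/\lambda,h)=o(1)$ at all later times. Lemma A.1 now gives (a). ∎

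### B.3 Proof of Theorem 3.2

On $S$ we have
$$\langle\mu_k,\Sigma_\mu^{-1}\mu_j\rangle=\mathbf 1\{j=k\}/p_k-1.\tag{B.5}$$
Indeed, the matrix with entries $\sqrt{p_kp_j}\langle\mu_k,\Sigma_\mu^{-1}\mu_j\rangle$ is the projection orthogonal to $(\sqrt{p_k})_k$. By $\kappa$-conditioning, $D\asymp\Delta$ and the eigenvalues of $\Sigma_\mu$ on $S$ have order $D^2$.

We define a set of *good* seed tuples, and show that a run from a good tuple reaches error $\eta_0$ w.h.p. Lemma B.2 then gives (3.2).

Suppose first that $D\ge\sqrt d$. Call a tuple good if, for each $j$, seed $j$ comes from cluster $j$, $\|\Pi_Sw_j\|\le1$, and $|\|w_j\|^2-d|\le\sqrt d$. This has probability at least $c$. For a new point $y$ from cluster $k$, the difference $\|y-y_j\|^2-\|y-y_k\|^2$ has mean $\|\mu_k-\mu_j\|^2+O(D)$ and standard deviation $O(D)$. Lemma A.1 gives $A_0=o(1)$. In Steps 1–4 we assume $D<\sqrt d$.

**Step 1: Expansion at a regular simplex.** Identify $N$ isometrically with the contrasts, and let $\bar e_j$ be the centered coordinate vectors. Consider pure Gaussian noise and the scores $\langle\zeta,r\bar e_j\rangle$, for any $r>0$. By symmetry, the centroids are $r_*\bar e_j$ for a constant $r_*>0$. The derivative of the probability of cell $j$ with respect to a shift in score $l$ is a positive multiple of $\mathbf 1\{j=l\}-1/K$.

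Put $r_0=1$ and $r_t=r_*$ for $t\ge1$. Define
$$\delta_t=\max_j\|b_j^{(t)}-r_t\bar e_j\|+\max_{j,l}|\theta_j^{(t)}-\theta_l^{(t)}|,\qquad X_t=(Da_j^{(t)})_{j\le K}.$$
We use the maximum norm on tuples, so $\|X_t\|=\alpha_t$. A step with $\delta_t\le c_1$ and $\alpha_t\le1$ is regular, provided $c_1<1$ is small enough.

Given $\xi$, the cell probabilities and noise moments are Gaussian integrals with nondegenerate covariance. Their first two derivatives in the shifts and coefficients are bounded. Use Taylor expansion, together with $\mathbb E\xi=0$, $\mathbb E\xi\xi^\top=I+\Sigma_\mu$ and Theorem 3.4. As long as $\delta_s\le c_1$ and $\alpha_s\le1$ for all $s\le t$, this gives
$$\|X_{t+1}-\mathcal L_tX_t\|\le CD^2\{\alpha_t(\alpha_t+\delta_t)+\rho^{1/4}(\bar\alpha_t+d^{-1/2})\},\tag{B.6}$$
$$\delta_{t+1}\le C(\delta_t+\alpha_t+\rho^{1/4})+\alpha_{t+1}^2/D^2.\tag{B.7}$$
Here $\mathcal L_t$ centers a tuple, applies $I+\Sigma_\mu$ to each entry, and multiplies by a positive constant that depends only on $K$ and $r_t$. These maps commute. For some $L=L(K,p,\kappa)$, their norms are at most $LD^2$, and their inverses on centered tuples have norms at most $L/D^2$.

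**Step 2: A target trajectory.** Let $X^*$ be the tuple $(\Sigma_\mu^{-1}\mu_j)_j$, centered and scaled to norm one. By (B.5),
$$\langle\mu_k,X_k^*-X_j^*\rangle\ge cD\qquad(j\ne k).\tag{B.8}$$
We choose a small $\eta$, then a large $M$, and finally $\Delta_0$. Constants written $C'$ may depend on $\eta$ and $M$. The other constants in Steps 2–4 do not.

Put
$$M_t=\frac{D}{\sqrt d\,\|(\mathcal L_t\cdots\mathcal L_0)^{-1}X^*\|},\qquad M_{-1}=D/\sqrt d<1.$$
Successive ratios lie in $[D^2/L,LD^2]$. Let $T$ be the first index with $M_T\ge M$. For large $\Delta_0$, we have $T\le\log d/\log D$. Put $M'=\min(M_T,\eta D^2)$, so that $M\le M'\le\eta D^2$.

Let $\hat X_t$ be the centered solution of $\hat X_{t+1}=\mathcal L_t\hat X_t$ with $\hat X_{T+1}=M'X^*$. Then
$$\|\hat X_t\|\le L\eta(L/D^2)^{T-t}\quad(t\le T),\qquad\frac{\eta}{ML}\le\frac{\sqrt d}D\|\hat X_0\|\le1.\tag{B.9}$$

**Step 3: Good seeds.** Let $\iota\in(0,1)$, to be chosen below. Call a tuple good if all its seeds come from cluster 1 and:

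- the centered tuple $(\Pi_Sw_j)_j$ is within $\iota$ of $\sqrt d\,\hat X_0/D$, and the average of the $\Pi_Sw_j$ has norm at most one;
- each $\|\Pi_{S^\perp}w_j\|^2$ is within $\iota\sqrt d$ of $d$;
- the directions of the $\Pi_{S^\perp}w_j$ have pairwise inner products at most $C/\sqrt d$ in absolute value.

These three conditions are independent. The first asks a Gaussian vector of dimension $(K-1)^2$ to lie near a bounded point. The second has probability at least $c\iota^K$, and the third has probability at least $1/2$. So a tuple is good with probability $q\ge c\iota^{K^2}$.

For a good tuple, a suitable identification of $N$ gives $\delta_0\le C(\iota+d^{-1/2}+\alpha_0)$. By (B.9), also $\|X_0-\hat X_0\|\le C'\iota\|\hat X_0\|$.

**Step 4: Following the target.** Define
$$E_t=\frac{\|X_t-\hat X_t\|}{\|\hat X_t\|}+\delta_t\mathbf 1\{t\le T\}.$$
The norms $\|\hat X_t\|$ increase, and $d^{-1/2}\le C'\|\hat X_0\|$. Suppose $E_s\le c_1$ for $s\le t\le T$. Then $\bar\alpha_t\le2\|\hat X_t\|\le1$. If $t<T$, then (B.6) and (B.9) also give $\alpha_{t+1}^2/D^2\le C\|\hat X_t\|$. Hence (B.6) and (B.7) imply
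$$E_{t+1}\le L_1(E_t+\|\hat X_t\|+C'\rho^{1/4})$$
for some $L_1=L_1(K,p,\kappa)\ge2$. If $D^2\ge2LL_1$, iterating this inequality and using (B.9) gives
$$E_{t+1}\le C'L_1^T(\iota+\rho^{1/4}+d^{-1/2})+C\eta.$$

Choose $\iota=\eta L_1^{-T}/C'$. We have $L_1^T\le d^{\log L_1/\log D}$ and $\rho^{1/4}\le d^{-\gamma/8}$. For large $\Delta_0$, the right side is therefore at most $C\eta+o(1)<c_1$. This closes the induction. It also shows that $q\ge d^{-C_1/\log\Delta}/C'$.

At step $T+1$ we thus have $a_j^{(T+1)}=(M'/D)(X_j^*+O(\eta))$, and the centers have bounded components in $S^\perp$. For a new point of cluster $k$, (B.8) shows that score $k$ minus score $j$ has mean at least
$$cM'-C\eta M'-C(M'/D)^2-C\ge cM'/2.$$
Its standard deviation is at most $C(1+M'/D)$. For large $M$ and $\Delta_0$, Lemma A.1 gives $A_{T+1}\le\eta_0$.

**Step 5: Conditioning on the data.** In both cases, the fraction of ordered $K$-tuples that are good is a U-statistic with mean $q$ and variance at most $Kq/n$. Since $nq\to\infty$, this fraction is $(1+o_p(1))q$. By the uniformity in Theorem 3.4, the expected fraction of tuples that are good but violate its conclusion is $o(q)$, whenever that theorem is used. Markov's inequality shows that w.h.p. a fraction at least $q/2$ of all tuples are good and lead to (3.2). This settles uniform seeding.

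For a good tuple, all squared distances between seeds are at least $c(d+\Delta^2)$. W.h.p. the normalizing sums in $k$-means++ are at most $Cn(d+\Delta^2)$ for every good tuple. So $k$-means++ selects each good tuple with probability at least $cn^{-K}$. ∎

### B.4 Proof of Theorem 3.3

Use uniform seeding and the notation of Section B.2. Let $V$ be the span of $e$ and the two seeds, and condition on the projections of the data onto $V$. These determine the first labeling. The components $u_i\in V^\perp$ of the non-seed points remain independent standard Gaussians.

**Step 1: Self-reinforcement.** Suppose the first cells have sizes $n_1,n_2\asymp n$. For a non-seed point in cell 1, consider $\|y_i-c_2^{(1)}\|^2-\|y_i-c_1^{(1)}\|^2$. Cell 2 is symmetric.

Let $v_1,v_2$ be the components of the centroids in $V^\perp$. Separate $u_i$ from its own centroid and use Gaussian tails. Uniformly in $i$, the contribution of $V^\perp$ is
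$$2\langle u_i,v_1-v_2\rangle+\|v_2\|^2-\|v_1\|^2=\frac d{n_1}+\frac d{n_2}+o_p(d/n),\tag{B.10}$$
because $\sqrt{d\log n/n}=o(d/n)$.

In $V\cap e^\perp$, the non-seed points have norm $O_p(\sqrt{\log n})$ and the centroids have norm $O_p(1+\sqrt d/n)$. This subspace contributes $o_p(d/n)$. Both estimates hold for each of the four possible assignments of the seeds.

**Step 2: Proof of (a).** Here $D|x_0|=O_p(D^2/\sqrt d)=o_p(1)$ and $h^{(0)}=O_p(1)$. Thus both cells have order $n$ in probability, and $A_0\to1/2$. By (B.1) and conditional independence given the seeds, the $e$-coordinates of the centroids are $O_p(D^3/\sqrt d+D/\sqrt n)$. The contribution of $e$ is therefore
$$O_p\big((D+\sqrt{\log n})(D^3/\sqrt d+D/\sqrt n)\big)=o_p(d/n).$$
By (B.10), every non-seed point keeps its label, however the seeds are assigned. Induction proves (a).

**Step 3: Proof of (b).** Under either seeding method, the seeds come from different clusters with probability at least $1/2-o(1)$. For $k$-means++, this holds because the total squared distance from the first seed to the other cluster is at least $1-o_p(1)$ times that to its own. On this event,
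$$\Delta|x_0|=(1+o_p(1))\,m,\qquad m=\frac{\Delta^2}{\sqrt{2d+\Delta^2}},\qquad h^{(0)}=O_p(1).$$
If $m\to\infty$, then $A_0=o_p(1)$.

Otherwise, pass to a subsequence on which $m$ is bounded. Then $\Delta^4=O(d)$, so the hypothesis gives $\Delta^4\gg d^{3/2}/n$. In particular, $m\gg n^{-1/2}$ and $\Delta^2m\gg d/n$. By (B.1), the $e$-coordinates of the centroids differ by order $\Delta m$. As in Step 4 of Section B.2, their midpoint lies between those of the means, at distance of order $\Delta$ from each. For all but $o_p(n)$ points, the direction $e$ thus contributes order $\Delta^2m$ with the correct sign. This dominates (B.10), so $A_1=o_p(1)$.

It remains to show that the error stays small. With two centers, almost surely neither cell ever empties. W.h.p. $\|WW^\top-dI\|\le C\sqrt{nd}$, so $\|\Pi W\|_F^2=2d+O(\sqrt{nd})$ for every two-cell labeling. Since $\sqrt{d/n}=o(\Delta^2)$ and the cost does not increase, Lemma B.3 gives $\mathcal E^2=o_p(\Delta^2)$ uniformly over all later steps. Hence $\sup_{s\ge1}A_s=o_p(1)$ on the event considered. Lemma B.1 transfers both parts to $k$-means++. ∎

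## Appendix C. Proofs of the applications

**Proof of Corollary 4.1.** By Theorem 3.2, w.h.p. some run satisfies (3.2). Its labeling has $\mathcal E^2\le C$ in Lemma B.3. Every labeling has $\|\Pi W\|_F^2\le4Kn$, so the labeling with the lowest cost also has $\mathcal E^2\le C$. Its error is at most $C/\Delta^2\le\eta_0$, and Lemma B.2 applies. ∎

**Proof of Corollary 4.2.** Put $a=\Delta/2$. We have $1-\mathrm{CI}=\mathcal V/\operatorname{tr}\hat\Sigma$, where $\mathcal V=n_1n_2n^{-2}\|c_1-c_2\|^2$ is the between-cell variance. Step 5 of Section B.2 gives $\mathcal V\to(\mathbb E|a+\mathcal Z|)^2$. Also $\|\hat\Sigma\|\to1+a^2$, and the total variances of the observed and simulated samples are both $d(1+o_p(1))$.

For a standard Gaussian sample, we claim that every labeling has $\mathcal V\le2/\pi+o_p(1)$. The maximum is attained by a hyperplane partition. If the smaller cell has mass $f$, a union bound over subsets of each size gives $\mathcal V\le C\{d/n+f\log(e/f)\}$. This handles small $f$. For $f$ bounded below, Lemma A.1 gives
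$$\mathcal V=\frac{\phi(h)^2}{\Phi(h)\Phi(-h)}+o_p(1).$$
The logarithmic derivative of the fraction is $2(\psi(h)-h)$, so its maximum is $2/\pi$, at $h=0$. This proves the claim. Applying $\hat\Sigma^{1/2}$ shows that every simulated labeling has $\mathcal V\le(2/\pi)(1+a^2)+o_p(1)$.

It remains to check that $g(a)=\mathbb E|a+\mathcal Z|-\sqrt{2(1+a^2)/\pi}$ is positive for $a>0$. We have $g(0)=g'(0)=0$ and $g'(\infty)=1-\sqrt{2/\pi}>0$. The second derivative
$$g''(a)=\sqrt{2/\pi}\,\{e^{-a^2/2}-(1+a^2)^{-3/2}\}$$
changes sign once, from positive to negative. Hence $g'>0$ on $(0,\infty)$, and so $g>0$ there. ∎
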